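# Three Rows Identify Any Number of Communities in Weighted Bipartite Networks with Unknown Weight Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knowledge source discovery seeks the communities of many cited journals from the citations made by a few core journals. Existing guarantees for bipartite community detection do not cover a fixed number of row nodes with weights of bounded mean. We study this regime under the weighted bipartite degree-corrected block model, with the number of communities, the degree distributions and the weight distributions all unknown. The weight distributions range over infinite-dimensional families that contain the Poisson, negative binomial, zero-inflated, gamma and compound Poisson laws. We prove that three rows identify any number of column communities, provided that no two communities differ in one row only and the degree distributions have infinite support. No rank or genericity condition is needed, and two rows do not suffice. Under a further explicit condition, an algorithm that needs no initialization recovers the number of communities and estimates their profiles at the parametric rate. With a mild regularity condition, it also comes arbitrarily close to the misclustering rate of an oracle that knows the whole model.

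## 1 Introduction

Many weighted bipartite networks have one small side. A few journals cite hundreds of others, a few retailers sell thousands of products, and a few sites host many species. The communities of interest lie on the large side, where each node is seen through only a handful of weights.

Xie, Pan and Zhang (2025) study such a network, formed by eight core statistics journals and the 334 journals they cite most. They adopt the Poisson degree-corrected block model (DCBM) of Karrer and Newman (2011) and Zhao et al. (2024). Their method, Bi-SCORE, extends the SCORE method of Jin (2015) and finds six communities. Their theory lets both sides grow, so it leaves a basic question open. How many core journals are needed to determine the communities, if the Poisson assumption is not taken on trust?

Three lines of work bear on this question. The first concerns bipartite block models, including optimal error rates (Zhou and Amini 2020; Ndaoud et al. 2022; Braun and Tyagi 2023) and degree-corrected spectral methods (Qing and Wang 2023; Lyu et al. 2025; Qing 2026). These results need the information about each clustered node to diverge. The second concerns mixtures of product distributions. A known weight family such as the Poisson is covered by Teicher (1967). For unknown families, three coordinates suffice when there are finitely many latent states with linearly independent marginals (Hall and Zhou 2003; Allman et al. 2009; Bonhomme et al. 2016). The third concerns continuous latent variables. Kotlarski (1967) and Honoré (1993) treat models that correspond to a single community. Hu and Schennach (2008) allow general noise, but need two measurements that are each injective for the latent variable.

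Degree correction puts our problem outside the last two theories. The latent state of a column consists of a label and a degree, and the degree may be continuous. One row sees only the product of the degree and a community effect, so it can confuse one state from every community. No single row is then injective, and three rows cannot be split into two injective groups.

We show that three rows are nevertheless enough. Theorem 1 identifies the number of communities, their profiles and, under a regularity condition, the posterior probabilities of the labels. It holds at every parameter value that meets its assumptions. Theorem 2 gives an explicit estimator with a parametric rate and a nearly oracle misclustering rate. Examples show that the number three is sharp and that injectivity of the weight family alone would not suffice.

The main step is a rigidity result: a separated family of rays admits no coordinatewise linear change of polynomial basis except an affine substitution. Its proof adapts Kronecker's theorem on Hankel forms of finite rank and Higman's (1940) argument on units of group rings. The algorithm borrows the vanishing polynomial of generalized principal component analysis (Vidal et al. 2005), and the use of unbiased polynomial scores and quadrature in mixture estimation (Lindsay 1989; Wu and Yang 2020). Here the unbiased scores are unknown and must be learned from the network.

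Section 2 recalls the motivating network. Section 3 presents the model, the algorithm and the theory. Section 4 examines the assumptions, Section 5 returns to the citation network, and Section 6 discusses limitations. The Appendix contains the proofs.

## 2 Journal Citation Network

In the network of Xie et al. (2025), $A_{ij}$ counts the citations from core journal $i$ to journal $j$ between 2001 and 2023. Four features of their analysis guide our formulation.

- There are $n=8$ rows and $m=334$ columns, so we fix $n$ and let $m$ grow.
- The weighted in-degrees are strongly skewed, so we put no parametric form on them.
- One article may cite the same journal repeatedly, and the data are filtered at a count of 40. Both make the Poisson law doubtful.
- The number of communities is chosen by inspection, so we treat it as a parameter.

## 3 Methodology

This section defines the model, describes the estimator, and then states the guarantees.

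### 3.1 Weighted Bipartite DCBM with Unknown Weight Distributions

Let $(c_j,\gamma_j)$, $j=1,\dots,m$, be independent and identically distributed. The label $c_j$ equals $l\in\{1,\dots,L\}$ with probability $\pi_l>0$. Given $c_j=l$, the degree parameter $\gamma_j$ has law $G_l$ on $(0,\infty)$. Row $i$ has a label $c_i^r\in\{1,\dots,K\}$ and a degree parameter $\theta_i>0$. For a $K\times L$ matrix $B$ with positive entries, put

$$b_{il}=\theta_iB_{c_i^r l},\qquad \lambda_{ij}=\gamma_j b_{ic_j}.$$

We call $b_l=(b_{1l},\dots,b_{nl})$ the *profile* of community $l$. Given the labels and degrees, the weights are independent and $A_{ij}\sim Q_i(\cdot\mid\lambda_{ij})$. All of $L$, $b$, $\pi_l$, $G_l$ and $Q_i$ are unknown.

The scale of a column of $b$ can be absorbed into $G_l$, and the scale of a row into $Q_i$. What remains is the *ratio matrix*

$$R_{il}=\frac{b_{il}\,b_{11}}{b_{i1}\,b_{1l}}.$$

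It also determines the row communities when the rows of $B$ are pairwise non-proportional.

Fix score functions $\phi_0,\phi_1,\dots$. We call $Q_i$ *triangular* if, for the values of $\lambda$ that occur,

$$\mathbb E\{\phi_k(A_{ij})\mid\lambda_{ij}=\lambda\}=w_i(\lambda)\,p_{ik}(\lambda),\qquad k\ge0, \tag{1}$$

where $w_i>0$, $p_{i0}=1$, and $p_{ik}$ is a polynomial of degree exactly $k$. The scores are known, while $w_i$ and $p_{ik}$ are not. Three choices are useful, and each contains the Poisson model.

**Family I: $\phi_k(a)=a^k$.** Here $w_i=1$. This family contains additive noise $\lambda+\varepsilon$ and multiplicative noise $\lambda\varepsilon$, where $\varepsilon$ has an unknown law with all moments. In the multiplicative case $\varepsilon$ is nonnegative and not identically zero. The family is closed under composition, so it includes negative binomial, Poisson–lognormal and zero-inflated counts.

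**Family II: $\phi_k(a)=a^ke^{-a}$.** This contains every nontrivial family on $[0,\infty)$ with Laplace transform $e^{-\lambda\psi_i(t)}$, for unknown $\psi_i$. Differentiation at $t=1$ gives (1) with $w_i(\lambda)=e^{-\lambda\psi_i(1)}$. An example is citations that arrive in bursts with an arbitrary size distribution.

**Family III: $\phi_k(a)=\mathbb I(a=a_0+k)$.** This contains count laws with $Q_i(a\mid\lambda)=h_i(a)\lambda^a/Z_i(\lambda)$ for $a\ge a_0$, where $h_i$ and $Z_i$ are unknown and positive. Counts below $a_0$ may be censored.

### 3.2 Algorithm

For a multi-index $k=(k_1,\dots,k_n)$, write $|k|=\sum_ik_i$ and

$$\Phi_k(A_{\cdot j})=\prod_{i}\phi_{k_i}(A_{ij}),\qquad M_k=\mathbb E\,\Phi_k(A_{\cdot j}),\qquad \widehat M_k=\frac1m\sum_j\Phi_k(A_{\cdot j}).$$

Let $\bar L$ be an upper bound on $L$. The linear map $H_{a,a'}$ acts on arrays $N=(N_{uv})$, with $0\le u\le a$ and $0\le v\le a'$, by

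$$(H_{a,a'}N)_{k'}=\sum_{u,v}N_{uv}M_{(u,v,k')},\qquad k'\in\mathbb N^{n-2},\quad |k'|\le\bar L(a+a'+1).$$

Its sample version is $\widehat H_{a,a'}$. Thus rows $3,\dots,n$ act as instruments for rows 1 and 2.

**Algorithm 1.** The input is $A$, $\bar L$ and two integers $d,q\ge1$. If a step is undefined, the output is arbitrary.

1. *Count the communities.* Let $\widehat L$ be the least $a\in\{1,\dots,\bar L\}$ with $\min_{\|N\|=1}\|\widehat H_{a,a}N\|\le m^{-1/4}$. If $\widehat L=1$, return one community and the all-ones ratio matrix. Otherwise write $L$ for $\widehat L$.

2. *Calibrate rows 1 and 2.* Set $v^{(0)}=(1)$. For $k=0,\dots,L+2d+2q$, minimize $\|\widehat H_{L+k,L}N\|$ over arrays whose column $L$ is $v^{(k)}$ padded with zeros. Let $v^{(k+1)}$ be the first $k+2$ entries of column $L-1$ of the minimizer. Define polynomials $\hat p_{1u}$ in a variable $\xi$ by $\sum_uv^{(k)}_u\hat p_{1u}=\xi^k$. Exchange the two rows to obtain polynomials $\hat p_{2v}$ in a variable $\zeta$.

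3. *Form the latent moments.* For $i\ge3$, define a linear functional $\widehat\Lambda_{ik}$ by sending $\hat p_{1u}\hat p_{2v}$ to the entry of $\widehat M$ with $u,v,k$ in positions $1,2,i$ and zeros elsewhere. Put $\widehat\Lambda=\widehat\Lambda_{30}$.

4. *Find the rays.* Take the minimizer $N$ for $k=0$, and let $\widehat P$ be $\sum N_{uv}\hat p_{1u}\hat p_{2v}$ without its terms of total degree above $L$. Move the origin to the least squares zero of the derivatives of $\widehat P$ of order $L-1$. Rescale the axes to coordinates $(x,y)$ with $\widehat\Lambda(x)=\widehat\Lambda(y)=\widehat\Lambda(1)$. Factor the degree-$L$ part of $\widehat P$ as a multiple of $\prod_l(y-\hat\rho_lx)$, with $\hat\rho_1<\dots<\hat\rho_L$. Set
$$\ell_l(x,y)=\prod_{l'\ne l}\frac{y-\hat\rho_{l'}x}{\hat\rho_l-\hat\rho_{l'}}.$$

5. *Estimate the ratios.* For $k\le d$ and $i=1,2$, let $\hat f_{lik}(x)$ be the restriction of $\hat p_{ik}$ to the line $y=\hat\rho_lx$. For $i\ge3$, let it be the polynomial of degree at most $k$ that solves
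$$\widehat\Lambda(\ell_lx^s\hat f_{lik})=\widehat\Lambda_{ik}(\ell_lx^s),\qquad s=0,\dots,k.$$
Let $\widehat R_{il}$ be the slope of $\hat f_{li1}$ divided by the slope of $\hat f_{1i1}$.

6. *Assign the labels.* Let $\hat\nu_l$ be the $q$-point Gaussian quadrature with moments $\widehat\Lambda(\ell_lx^s)$, $0\le s<2q$. For $k\in\{0,\dots,d\}^n$, put $\hat t_{lk}=\int x^{1-L}\prod_i\hat f_{lik_i}\,d\hat\nu_l$. Let $\Phi$ be the vector of the corresponding scores, and $\widehat\Sigma$ the sample mean of $\Phi\Phi^\top$. With $+$ denoting the pseudoinverse, set
$$\hat c_j=\arg\max_l\ \Phi(A_{\cdot j})^\top\widehat\Sigma^{+}\hat t_l.$$

**Remark 1.** Step 2 replaces knowledge of the weight distribution. It reads the operator "multiply by $\lambda$" off a null space, up to an affine change. Every step uses only linear algebra or the roots of a univariate polynomial.

### 3.3 Theoretical Property

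We begin with the conditions for identification.

**Assumption 1.** Every $Q_i$ is triangular, and $\mathbb E\,\Phi_k(A_{\cdot j})^2<\infty$ for all $k$.

The scores in Families II and III are bounded, so there the moment condition allows arbitrarily heavy-tailed degrees.

**Assumption 2.** (a) Every $G_l$ has infinite support. (b) The profiles are *separated*: after any one row is deleted, $b_1,\dots,b_L$ remain pairwise non-proportional.

For $n\ge3$, almost every profile matrix is separated, however large $L$ is. If each row community has at least two nodes, separation says only that the columns of $B$ are pairwise non-proportional. That is already needed for the communities to be distinct.

Define the tilted degree laws

$$\widetilde G_l(d\gamma)=\pi_l\prod_iw_i(\gamma b_{il})\,G_l(d\gamma),$$

and let $\Lambda_l$ denote integration against $\widetilde G_l$. By Assumption 1, these laws have all moments, and

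$$M_k=\Lambda\Big(\prod_ip_{ik_i}(x_i)\Big),\qquad\text{where }\ \Lambda(F)=\sum_{l=1}^L\Lambda_l\big(F(sb_l)\big). \tag{2}$$

Here $F(sb_l)$ is a polynomial in $s$. Assumption 2(a) gives $\Lambda_l(f^2)>0$ for every polynomial $f\neq0$.

Only this algebraic structure matters. An *algebraic model* over an ordered field $\mathbb F$ consists of separated positive profiles, linear functionals $\Lambda_l$ on $\mathbb F[s]$ that are positive on nonzero squares, and polynomials $p_{ik}$ of degree $k$ with $p_{i0}=1$. Its moments are defined by (2). Fields other than $\mathbb R$ are used only for Theorem 1(b).

Take two algebraic models with the same moments, and mark the second by primes. Let $T_i$ be the linear bijection of $\mathbb F[x]$ with $T_ip'_{ik}=p_{ik}$. Then

$$\Lambda'=\Lambda\circ(T_1\otimes\dots\otimes T_n). \tag{3}$$

**Proposition 1.** If $n\ge3$, then each $T_i$ has the form

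$$(T_if)(s)=\sum_{g,e}C_{ge}(s)\,f^{(e)}\big(g\,z(s)\big). \tag{4}$$

The sum runs over finitely many positive $g\in\mathbb F$ and integers $e\ge0$. The functions $C_{ge}$ and $z$ are rational, and $z$ is not constant.

Appendix A.1 gives the proof. The proposition reduces an operator with infinitely many free coefficients to finitely many substitutions and derivatives. Applying it to both $T_i$ and $T_i^{-1}$ gives rigidity.

**Proposition 2.** If $n\ge3$, then $(T_if)(x)=f(\alpha_ix+\beta_i)$ with $\alpha_i\ne0$. Moreover $L=L'$, and $R=R'$ after relabeling. If $L\ge2$, then all $\beta_i$ vanish and $b_l'$ is proportional to $(\alpha_ib_{il})_i$.

Appendix A.2 gives the proof. To pass from profiles to labels, we use the following regularity condition.

**Assumption 3.** Each $\widetilde G_l$ has a finite exponential moment of some positive order. The scores $\Phi_k$ span a dense subspace of $L^2$ under the law of a column.

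This always holds for the laws listed in Family II. There $w_i$ decays exponentially, and density follows from the uniqueness of Laplace transforms. It holds in Family I when the degrees and absolute weights have exponential moments. It holds in Family III when $a_0=0$ and the degrees are bounded.

**Theorem 1.** Fix $n\ge3$ and the scores, and consider the models that satisfy Assumptions 1 and 2.

(a) Two models with the same law of a column have the same $L$ and, after relabeling, the same $R$.

(b) For each $\bar L$ there is a finite $D=D(n,\bar L)$ such that the moments $M_k$ with $|k|\le D$ determine $(L,R)$ among models with $L\le\bar L$. One estimator is consistent for $(L,R)$, up to relabeling, at every such model.

(c) If one of the two models in (a) satisfies Assumption 3, then they have the same joint law of $(A_{\cdot j},c_j)$ after relabeling. In particular, they have the same community proportions and Bayes classifier.

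Appendix A.3 gives the proof. There is no relation between $L$ and either $n$ or the rank of $B$. The explicit algorithm needs one further condition.

**Assumption 4.** The ratios $\rho_l=b_{2l}/b_{1l}$ are distinct, and the communities are labeled so that they increase. In addition, one of the following holds.

(i) $n\ge4$, and the profiles restricted to rows $3,\dots,n$ are pairwise non-proportional.

(ii) $n=3$, every $w_i=1$, and $\Delta_e\ne0$ for all $e\ge0$. Here $\Delta_e$ is the determinant with entries $b_{3l}^k\int\gamma^{k+t}dG_l$, with rows $0\le k<L(e+1)$ and columns $(l,t)$, $0\le t\le e$.

**Proposition 3.** For any degree laws with infinite support and all moments, $\Delta_e\neq0$ for all $e$ at almost every $(b_{31},\dots,b_{3L})$. Under Assumptions 1, 2(a) and 4, with $L\le\bar L$, we have $H_{a,a'}N=0$ if and only if

$$P(x,y)=\prod_l(y-\rho_lx)\quad\text{divides}\quad F_N(x,y)=\sum_{u,v}N_{uv}\,p_{1u}(x)\,p_{2v}(y).$$

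Appendix A.4 gives the proof. Now let $\eta_l(a)=\mathbb P(c_j=l\mid A_{\cdot j}=a)$ and $\mathcal E^*=1-\mathbb E\max_l\eta_l(A_{\cdot j})$. Since the columns are independent, no rule has expected misclustering rate below $\mathcal E^*$, even if it knows the model.

**Theorem 2.** Suppose that Assumptions 1, 2(a) and 4 hold, with $L\le\bar L$, and let $m\to\infty$.

(a) $\mathbb P(\widehat L=L)\to1$, and $\sqrt m(\widehat R-R)$ converges to a centered Gaussian law.

(b) Suppose also that Assumption 3 holds, and let $\varepsilon>0$. For all sufficiently large $d$, and then all sufficiently large $q$,

$$\mathbb P\Big\{\frac1m\sum_{j=1}^m\mathbb I(\hat c_j\ne c_j)\le\mathcal E^*+\varepsilon\Big\}\to1 .$$

Appendix A.5 gives the proof.

## 4 Sharpness of the Assumptions

Each scenario below gives two models with exactly the same law and different numbers of communities. We use the scores of Family I, and all weights have conditional mean $\lambda$.

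### Scenario 1: Two Rows, or Failure of Separation

Take Poisson weights, profiles $b_l=(r_l,1,\dots,1)$, and a common degree law with bounded infinite support. Put $\bar r=\sum_l\pi_lr_l$. The same law arises from one community with profile $(\bar r,1,\dots,1)$. In that model, row 1 is Poisson with mean $\lambda\varepsilon$, where $\varepsilon=r_l/\bar r$ with probability $\pi_l$.

Both models are triangular, so separation cannot simply be dropped. When $n=2$, every profile matrix has this form after its columns are rescaled. Two rows therefore cannot in general distinguish $L$ communities from one.

### Scenario 2: Weights That Are Not Triangular

Let $n=3$, and write $P_z$ for the Poisson law with mean $z$. Choose distinct $\delta_1,\delta_2,\delta_3\in(0,1/2)$. For $z\le4/3$ we have $P_{z/2}\le2P_z$, so

$$Q_{i,z}^\pm=\frac{P_z\pm\delta_iP_{z/2}}{1\pm\delta_i}$$

are probability laws. Their means are $zu_i^\pm$, where $u_i^\pm=(1\pm\delta_i/2)/(1\pm\delta_i)$. Expanding the products gives

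$$P_z^{\otimes3}+\delta_1\delta_2\delta_3\,P_{z/2}^{\otimes3}=\frac14\sum_{\epsilon\in\{\pm1\}^3:\ \epsilon_1\epsilon_2\epsilon_3=1}\ \bigotimes_{i=1}^3(1+\epsilon_i\delta_i)\,Q_{i,z}^{\epsilon_i}. \tag{5}$$

Normalize (5) and average over $z$ uniform on a short interval starting at 1. The left side is a Poisson model with one community. The right side has four communities, with profiles $(u_i^{\epsilon_i})_i$. They are separated, because the ratios $u_i^-/u_i^+$ exceed 1 and are distinct.

The ranges of $zu_i^+$ and $zu_i^-$ are disjoint, so each weight law depends only on its row and its mean. These weight families are also injective on mixing measures, by the uniqueness of Poisson mixtures. Injectivity therefore cannot replace triangularity.

### Scenario 3: Finitely Many Degree Values

Fix $z=1$ in (5). Only two means occur in each row, so interpolation gives (1) for both models. Both are separated, yet one has one community and the other has four. Hence Assumption 2(a) cannot be dropped: degree heterogeneity supplies information for identification.

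## 5 Knowledge Discovery of Statistical Journals

The results have three consequences for the network of Section 2.

First, eight core journals place no ceiling on the number of fields that can be identified. Any three suffice if each pair among them cites the different fields in different ratios.

Second, the cutoff at 40 does not destroy the identification of $L$ and $R$ in Family III. Take $a_0=40$. The scores ignore smaller counts. Discarding the columns whose entries are all below 40 multiplies every $M_k$ by one constant, so Proposition 2 still applies.

Third, a distinction that rests on one core journal calls for caution. Xie et al. (2025) report a natural science subcommunity that is cited almost only by the *Annals of Applied Statistics*. If its profile differs from another one in that row alone, then separation fails. Scenario 1 shows that such a difference can be indistinguishable from overdispersion.

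## 6 Discussion

We have shown that three rows are necessary and sufficient to identify arbitrarily many separated communities under unknown triangular weight distributions. Under Assumption 4, an explicit algorithm estimates them at the parametric rate.

Several limitations remain. First, for three rows the parametric rate is proved only under Assumption 4(ii), and elsewhere we obtain consistency. Second, the algorithm uses moments of high order and may need large samples. We report no numerical experiments and make no accuracy claim at $m=334$. Third, the theory requires positive entries in $B$ and a score family chosen in advance. Finally, it excludes binary weights, for which a column has only $2^n$ possible values.

## Appendix A Proofs

### A.1 Proof of Proposition 1

By symmetry, take $i=1$. Rescale $s$ in each $\Lambda_l$ so that $b_{nl}=1$.

*Step 1: removing the degree distributions.* Let

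$$P'(x_1,x_2)=\prod_{l=1}^{L'}(b'_{2l}x_1-b'_{1l}x_2),$$

and let $\mathcal I$ be the ideal it generates in $\mathbb F[x_1,\dots,x_{n-1}]$. This is where $n\ge3$ is needed. For $F\in\mathcal I$, put

$$v_l^F(s)=\big((T_1\otimes\dots\otimes T_{n-1})F\big)(sb_{1l},\dots,sb_{n-1,l}).$$

Since $F$ vanishes on the rays of the second model, (3) gives, for every polynomial $h$,

$$0=\Lambda'\big(F\cdot(T_n^{-1}h)(x_n)\big)=\sum_l\Lambda_l(v_l^Fh).$$

Thus $v^F$ belongs to the $\mathbb F[s]$-module

$$\mathcal N=\Big\{v\in\mathbb F[s]^L:\ \sum_l\Lambda_l(v_lh)=0\ \text{ for all }h\Big\}.$$

This module contains no vector $(f,0,\dots,0)$ with $f\ne0$, because $\Lambda_1(f^2)>0$. By clearing denominators, its span over $\mathbb F(s)$ is a proper subspace. Hence there are a nonempty set $J$ and nonzero $\omega_l\in\mathbb F(s)$, $l\in J$, with

$$\sum_{l\in J}\omega_l(s)\,v_l^F(s)=0\qquad\text{for all }F\in\mathcal I. \tag{6}$$

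*Step 2: finite support and a grading.* Let $\mathbb K$ be an algebraic closure of $\mathbb F(s)$, and extend each $T_i$ linearly to $\mathbb K[x]$. For $t\in\mathbb K$, let $\tau_i(t)$ be the functional $f\mapsto(T_if)(t)$. These functionals are linearly independent for distinct $t$, because $T_i$ is onto.

Let $E$ and $\widetilde E$ be the duals of $\mathbb K[x_1]$ and $\mathbb K[x_2,\dots,x_{n-1}]$. Define

$$\Psi=\sum_{l\in J}\omega_l\,\tau_1(sb_{1l})\otimes\sigma_l\in E\otimes\widetilde E,\qquad\sigma_l=\bigotimes_{1<i<n}\tau_i(sb_{il}).$$

By separation and $b_{nl}=1$, the points $(b_{il})_{1<i<n}$ are distinct. The $\sigma_l$ are therefore independent. So the left span of $\Psi$, meaning the space of its contractions with linear forms on $\widetilde E$, is

$$U=\operatorname{span}\{\tau_1(sb_{1l}):l\in J\}.$$

Let $X$ and $Y$ be the transposes of multiplication by $x_1$ and $x_2$. Equation (6) says that

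$$P'(X\otimes1,\,1\otimes Y)\,\Psi=0. \tag{7}$$

The coefficient of $x_1^{L'}$ in $P'$ is nonzero. Contracting (7) therefore shows that

$$X^{L'}U\subset\bar U:=U+XU+\dots+X^{L'-1}U.$$

Thus $\bar U$ is finite-dimensional and $X$-invariant. In the same way, the right span of $\Psi$ lies in a finite-dimensional $Y$-invariant space $\bar V$.

Decompose $\bar U$ and $\bar V$ into generalized eigenspaces $\bar U_t$ and $\bar V_{t'}$. The operator in (7) preserves $\bar U_t\otimes\bar V_{t'}$ and is invertible there unless $P'(t,t')=0$. Call two elements of $\mathbb K$ equivalent if one is a positive $\mathbb F$-multiple of the other. Then $\Psi$ has components only at equivalent pairs $(t,t')$, so it is block diagonal over the equivalence classes. Contracting one block at a time gives

$$U=\bigoplus_{\mathcal C}(U\cap E_{\mathcal C}), \tag{8}$$

where $E_{\mathcal C}$ is the sum of the generalized eigenspaces of $X$ with eigenvalues in the class $\mathcal C$. Call a subspace with property (8) *graded*.

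*Step 3: isolating one functional.* We may replace $s$ in (6) by any positive multiple of $s$ and repeat Step 2. Divide $s$ first by $\max_{l\in J}b_{1l}$ and then by $\min_{l\in J}b_{1l}$. This gives two graded spaces, both containing $\tau_1(s)$. One is spanned by functionals $\tau_1(gs)$ with $g\le1$, and the other by such functionals with $g\ge1$.

By linear independence, their intersection is the line spanned by $\tau_1(s)$. An intersection of graded spaces is graded, so $\tau_1(s)$ lies in a single $E_{\mathcal C}$. The generalized eigenspace of $X$ at $t$ is spanned by the functionals $f\mapsto f^{(e)}(t)$. This proves (4) with $z,C_{ge}\in\mathbb K$, where we choose $z$ to be one of the support points.

*Step 4: rationality.* The functionals $f\mapsto f^{(e)}(t)$ are linearly independent, by Hermite interpolation. For $f\in\mathbb F[x]$, the value $(T_1f)(s)$ lies in $\mathbb F(s)$. Every automorphism of $\mathbb K$ over $\mathbb F(s)$ therefore permutes the terms of (4).

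If $z\in\mathbb F$, a high power of $\prod_g(x-gz)$ would lie in the kernel of $T_1$. So $z\notin\mathbb F$, and in particular $z\ne0$. An automorphism sends $z$ to $g_0z$ for some $g_0>0$. Multiplication by $g_0$ then permutes a finite set of positive elements, which forces $g_0=1$. Thus every automorphism fixes $z$, and hence every $C_{ge}$. They all lie in $\mathbb F(s)$. ∎

### A.2 Proof of Proposition 2

Write $T=T_i$. Exchanging the two models, Proposition 1 also gives

$$(T^{-1}f)(s)=\sum_{h,e}\widetilde C_{he}(s)\,f^{(e)}\big(h\,\tilde z(s)\big).$$

Keep only the multipliers $g$ and $h$ that have a nonzero coefficient. Let $e_g$ and $\tilde e_h$ be their highest derivative orders.

Substitute (4) into $f=T^{-1}Tf$. Each pair $(g,h)$ contributes a functional supported at

$$t_{gh}=g\,z\big(h\tilde z(s)\big).$$

Its order is exactly $e_g+\tilde e_h$. Indeed, with $u=h\tilde z(s)$, its leading coefficient is

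$$\widetilde C_{h\tilde e_h}(s)\;C_{ge_g}(u)\;\Big(g\,\frac{dz}{du}(u)\Big)^{\tilde e_h},$$

which is nonzero because $z$ and $\tilde z$ are not constant. The contributions add up to evaluation at $s$.

Suppose that there is more than one pair. We claim that at least two pairs have a support point shared with no other pair. This is clear if all the $t_{gh}$ are distinct. Otherwise $g_1z(h_1u)=g_2z(h_2u)$ identically in $u$, with $h_1\ne h_2$. The finite set of nonzero zeros and poles of $z$ is then invariant under multiplication by $h_1/h_2$. That element has infinite order, so the set is empty, and $z(u)=\kappa u^r$ with $r\ne0$. In this case $t_{gh}=\kappa\,gh^r\tilde z^{\,r}$. The largest and the smallest values of $gh^r$ are distinct and are each attained once, which proves the claim.

Two distinct support points would then survive in the sum, a contradiction. So there is one pair, and its order $e_g+\tilde e_h$ is zero. Thus $(Tf)(s)=C(s)f(gz(s))$. Taking $f=1$ gives $C=1$. Taking $f=x$ shows that $gz$ is a polynomial of degree one.

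Let $\mathcal A(x)=(\alpha_ix_i+\beta_i)_i$ be the resulting affine map. By (3), $\Lambda'(F^2)=\Lambda\big((F\circ\mathcal A)^2\big)$. Also, $\Lambda(F^2)=0$ exactly when $F$ vanishes on all the lines $\mathbb Fb_l$. Hence $\mathcal A$ maps the union of the lines of the first model onto that of the second, and $L=L'$.

If $L=1$, every entry of $R$ and $R'$ equals 1. If $L\ge2$, the origin is the only common point of the lines, so $\mathcal A(0)=0$. After relabeling, $b'_l$ is proportional to $(\alpha_ib_{il})_i$, and $R=R'$. ∎

### A.3 Proof of Theorem 1

Part (a) follows from (2) and Proposition 2.

For (b), suppose that no finite $D$ works, even among real algebraic models. Then for each $D$ there are two such models that agree up to order $D$ and have different $(L,R)$ under every relabeling. Pass to a subsequence on which $L$ and $L'$ are constant. Take the ultraproduct, along a nonprincipal ultrafilter, of the profile entries, the values $\Lambda_l(s^k)$, and the coefficients of each $p_{ik}$.

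Polynomial equalities and inequalities are preserved. These include separation, the positivity of each Hankel determinant, and the nonvanishing of each leading coefficient. We obtain two algebraic models over an ordered field with identical moments and different $(L,R)$. This contradicts Proposition 2.

To construct the estimator, record $L\le\bar L$, the profiles, the values $\Lambda_l(s^k)$ for $k\le2D$, and the $p_{ik}$ for $1\le k\le D$. These range over a finite union of open Euclidean sets, since a positive definite Hankel matrix can always be extended. Exhaust this space by increasing compact sets $\mathcal K_r$. Choose the least $r$ for which some point of $\mathcal K_r$ matches $(\widehat M_k)_{|k|\le D}$ within $m^{-1/4}$, and return $(L,R)$ from a best-fitting point.

Let $r_0$ be the least index with an exact fit to the true moments. By compactness and $\widehat M_k-M_k=O_P(m^{-1/2})$, we choose $r_0$ with probability tending to one. The selected point approaches the set of exact fits in $\mathcal K_{r_0}$, all of which have the true $(L,R)$ up to relabeling.

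For (c), we may assume $L\ge2$. Since $\Lambda'(x_i)=\alpha_i\Lambda(x_i)$ and both moments are positive, $\alpha_i>0$. Rescaling rows and degrees does not change the law of $(A_{\cdot j},c_j)$. We may therefore assume $b=b'$, $p_{ik}=p'_{ik}$ and $\Lambda=\Lambda'$.

Choose a product of $L-1$ linear forms that vanishes on every ray except ray $l$, and multiply it by powers of $x_1$. This shows that $\gamma^{L-1}\widetilde G_l$ and $\gamma^{L-1}\widetilde G'_l$ have the same moments. One of them has an exponential moment, so they are equal. Degrees are positive, so $\widetilde G_l=\widetilde G'_l$. It follows that

$$\mathbb E(\eta_l\Phi_k)=\int\prod_ip_{ik_i}(\gamma b_{il})\,d\widetilde G_l \tag{9}$$

is the same in both models. The bounded function $\eta_l-\eta'_l$ is orthogonal to a dense subspace, and hence vanishes almost surely. ∎

### A.4 Proof of Proposition 3

Expand $\Delta_e$ along its $L$ blocks of columns. Each term assigns a set $I_l$ of $e+1$ rows to block $l$, and carries the monomial $\prod_lb_{3l}^{\sum_{k\in I_l}k}$. The lexicographically smallest monomial occurs once, when the $I_l$ are consecutive intervals in increasing order. Up to sign, its coefficient is a product of Hankel determinants of the measures $\gamma^{\min I_l}G_l$. These are positive because the supports are infinite. So $\Delta_e$ is a nonzero polynomial, and the countable union of the zero sets is null.

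By triangularity, $H_{a,a'}N=0$ means that $\Lambda(F_Nh)=0$ for every $h(x_3,\dots,x_n)$ of degree at most $\bar L(e+1)$, where $e=a+a'$. This holds if $P$ divides $F_N$.

Conversely, suppose that it holds. Put $F_l(\gamma)=F_N(\gamma b_{1l},\gamma b_{2l})$, which has degree at most $e$.

Under (i), take $h$ to be $x_3^t$ times a product of $L-1$ linear forms in $x_3,\dots,x_n$ that isolates ray $l$. Then $\int F_l\,\gamma^{L-1+t}\,d\widetilde G_l=0$ for $t\le e$. Hence $\int F_l^2\gamma^{L-1}d\widetilde G_l=0$, and $F_l=0$.

Under (ii), take $h=x_3^k$ for $k<L(e+1)$. The coefficients of the polynomials $\pi_lF_l$ solve a homogeneous linear system with determinant $\Delta_e$. Again every $F_l=0$.

In both cases $F_N$ vanishes on the $L$ distinct lines $y=\rho_lx$, so $P$ divides it. ∎

### A.5 Proof of Theorem 2

*Part (a).* By Proposition 3, $H_{a,a}$ is injective for $a<L$ and has a kernel for $a=L$. Sampling errors are $O_P(m^{-1/2})$, so $\mathbb P(\widehat L=L)\to1$. The case $L=1$ is now complete. For $L\ge2$, we run the remaining steps on the exact moments.

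Write $F_N=\sum_vf_v(x)p_{2v}(y)$, so that column $v$ of $N$ holds the coefficients of $f_v$ in the basis $(p_{1u})$. The null arrays of $H_{L+k,L}$ correspond to $F_N=g(x)P(x,y)$ with $\deg g\le k$. Write

$$p_{2L}=\kappa y^L+\kappa_1y^{L-1}+\cdots,\qquad p_{2,L-1}=\kappa_2y^{L-1}+\cdots.$$

Comparing the coefficients of $y^L$ and $y^{L-1}$ gives

$$f_L=g/\kappa,\qquad f_{L-1}=\xi f_L,\qquad \xi(x)=-\frac{\kappa x\sum_l\rho_l+\kappa_1}{\kappa_2}.$$

The polynomial $\xi$ has degree one and does not depend on $N$. A null array is determined by its column $L$. So each least squares problem in Step 2 has full column rank and, by induction, a zero residual, and $v^{(k)}$ represents $\xi^k$. The same holds for row 2. Steps 2 and 3 therefore recover $p_{1u}$, $p_{2v}$ and the latent moments, in coordinates that are affine in $\lambda_1$ and $\lambda_2$.

The derivatives of $P$ of order $L-1$ are affine functions that vanish at the common point of the lines. Their linear parts have rank two, because $P$ is not a power of one linear form. Step 4 therefore finds the true origin, and $x,y$ are positive multiples of $\lambda_1,\lambda_2$. Rescale these rows and the degrees so that $x=\gamma$ on every ray. Then

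$$\Lambda(\ell_lF)=\int F(\gamma b_l)\,d\nu_l,\qquad\nu_l=\gamma^{L-1}\widetilde G_l.$$

The systems in Step 5 have positive definite Hankel matrices, and their solutions are $f_{lik}(\gamma)=p_{ik}(\gamma b_{il})$. The ratio of slopes is $R_{il}$.

Every operation is smooth near the exact moments, since the linear systems have full column rank and the roots are real and simple. The central limit theorem and the delta method prove (a).

*Part (b).* Let $\nu_{l,q}$ be the $q$-point Gaussian quadrature of $\nu_l$. Its nodes are positive, and it depends continuously on the first $2q$ moments. Since $\nu_l$ is determined by its moments, $\nu_{l,q}\to\nu_l$ weakly as $q\to\infty$.

For $1\le r\le L-1$, the function $\gamma^{-r}$ has positive even derivatives. Its Hermite interpolant at the nodes therefore lies below it on $(0,\infty)$, which gives

$$\int\gamma^{-r}d\nu_{l,q}\le\int\gamma^{-r}d\nu_l<\infty .$$

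Fatou's lemma gives the reverse inequality in the limit. Each nonnegative power is integrated exactly once $q$ is large. By (9), $\hat t_l$ therefore converges to $\mathbb E(\eta_l\Phi)$ when first $m\to\infty$ and then $q\to\infty$.

Also $\widehat\Sigma\to\Sigma=\mathbb E\,\Phi\Phi^\top$. The kernel of $\Sigma$ lies in that of $\widehat\Sigma$ almost surely, so the ranks eventually agree and $\widehat\Sigma^+\to\Sigma^+$. In the same iterated limit, $\hat\eta_l=\Phi^\top\widehat\Sigma^+\hat t_l$ tends to the $L^2$ projection of $\eta_l$ onto the span of $\Phi$. By Assumption 3, this projection tends to $\eta_l$ as $d\to\infty$.

On a new column, the rule $\arg\max_l\hat\eta_l$ has risk at most $\mathcal E^*+\sum_l\|\hat\eta_l-\eta_l\|_{L^1}$. For fixed $d$, with ties broken by the smallest label, the error sets of all such linear rules form a Vapnik–Chervonenkis class. The misclustering rate on the observed columns therefore differs from this risk by $o_P(1)$. This proves (b). ∎
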